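# Stationarity of a CAViaR Model with a Fixed Set of Lags Is Undecidable Even on Open Sets of Its Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the stationarity region of asymmetric slope CAViaR models can be computed, even approximately. We consider the submodel $y_t=\sum_{j\in J}a_j(y_{t-j})^+ +\varepsilon_t$, where the innovations are i.i.d. with a positive continuous density and a logarithmic moment. We construct one finite, very large lag set $J$ and a computable sequence of boxes with nonempty interior in $\mathbb R^J$. In each box, either every slope vector gives a uniformly ergodic process, or every slope vector gives a process that explodes exponentially with probability one. No algorithm can tell which. All included slopes may vary independently within a box, while excluded coefficients remain zero. Hence no algorithm classifies even almost every slope vector of this model correctly. The proof carries out exact arithmetic with coefficients that are known only approximately.

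## 1 Introduction

Value at risk (VaR) is a conditional quantile of portfolio returns, and the CAViaR models of Engle and Manganelli (2004) specify its dynamics directly. Standard errors and specification tests for these models rest on limit theorems that are usually justified by stationarity. One would therefore like to know which coefficients produce a stationary process.

Hecq and Sun (2021) take up this question before studying Wald tests. They propose root conditions for data generating processes (DGPs) that are linear in lagged returns, and they treat two DGPs with absolute returns informally. Their best fitting empirical specification is the asymmetric slope model, in which only the negative part of the lagged return is significant. Their root conditions do not cover this model.

The same difficulty is familiar in nonlinear time series. Petruccelli and Woolford (1984) found the ergodicity region of the first-order threshold autoregression. For higher orders, Chan and Tong (1985) obtain geometric ergodicity from stability of the noise-free recursion, and de Jong and Herrera (2011) give a sufficient condition for censored autoregressions. Duffy, Mavroeidis and Wycherley (2023) regard a tractable analytic characterization as unlikely. They develop sufficient criteria that can be evaluated numerically.

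Exact stability questions are known to be hard. Blondel and Tsitsiklis (1999) prove NP-hardness for systems with two linear regimes. Undecidability is known for saturated linear systems (Blondel et al., 2001) and constrained random walks (Gamarnik, 2002). Closest to our setting, Baeumer and Kresin (2026) prove it for stationarity of signed ReLU Hawkes processes.

Undecidability for exactly specified parameters need not worry an econometrician, however, because the hard instances could form a null set. For example, it is undecidable whether a joint spectral radius is at most one (Blondel and Tsitsiklis, 2000). Yet that radius can be approximated to any accuracy, so almost every instance can be settled. For estimated coefficients, the relevant question is whether stationarity can be decided in the same way, away from a negligible set.

We show that it cannot. In one CAViaR model with a fixed set of lags, constant slopes and i.i.d. innovations, stationarity remains undecidable when the answer is promised to be the same throughout a given box of slope vectors. The two alternatives are uniform ergodicity and almost sure exponential explosion. We know of no earlier result of this kind for a time series model.

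The model is far larger than those used in practice. Its slopes have both signs, the boxes are very small, and coefficients outside the lag set are not perturbed. The result limits general criteria and does not say that low-order models are intractable.

The main obstacle is that an unbounded computation stored in a few real numbers needs unbounded precision. Any fixed error in a coefficient would seem to destroy it. We route all numbers through the same coefficients in different orders, so that the errors become a common factor. We then show that a scalar autoregression can be forced to run this computation from every initial condition, unless its noise-free orbit vanishes.

Section 2 presents the model and the main theorem. Section 3 gives the construction, Section 4 draws consequences for stability conditions, and Section 5 concludes. Proofs are in the Appendix.

## 2 The CAViaR model

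Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. An asymmetric slope CAViaR DGP with constant slopes is $y_t=f_t(U_t)$, where the $U_t$ are i.i.d. uniform on $(0,1)$ and

$$
f_t(\tau)=\beta_0(\tau)+\sum_{i}\beta_i f_{t-i}(\tau)+\sum_{j}\big\{a_j y_{t-j}^+ +b_j y_{t-j}^-\big\}.
$$

A stationarity criterion for this class must cover the submodel

$$
y_t=\sum_{j\in J}a_j\,y_{t-j}^+ +\varepsilon_t,\qquad \varepsilon_t=\beta_0(U_t),\qquad J\subset\{1,\dots,r\}. \tag{1}
$$

Here $\beta_0$ is a quantile function, so the conditional quantiles never cross. Replacing $y_t$ by $-y_t$ gives the model in which only negative returns matter. The process $y_t^+$ is a censored dynamic Tobit process.

**Assumption A.** The $\varepsilon_t$ are i.i.d. with a continuous, strictly positive density, and $\mathbb E\log(1+|\varepsilon_t|)<\infty$.

This covers normal and Student innovations with any intercept and scale. By a solution of (1) we mean one in which $\varepsilon_t$ is independent of the past.

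### 2.1 The skeleton

Let $X_t=(y_t^+,\dots,y_{t-r+1}^+)$, and let $\|\cdot\|$ be the maximum norm. The *skeleton* is the noise-free recursion

$$
x_t=\Big(\sum_{j\in J}a_jx_{t-j}\Big)^+ . \tag{2}
$$

Its state map $\Psi:\mathbb R_+^r\to\mathbb R_+^r$ is Lipschitz and positively homogeneous. For each $k$ there is therefore a constant $C_k$ such that

$$
\|X_{t+k}-\Psi^kX_t\|\le C_k\max_{1\le j\le k}|\varepsilon_{t+j}|. \tag{3}
$$

### 2.2 The main result

Fix a set $\mathcal H\subset\{2,3,\dots\}$ that is computably enumerable but not decidable, such as the indices of halting programs.

**Theorem 1.** *There are a finite lag set $J$ and an algorithm that, given $e\ge2$, returns nonzero rationals $(a_j^e)_{j\in J}$ and a rational $\delta_e>0$ with the following property. Under Assumption A, for every real vector $a$ in*

$$
\mathcal B_e=\{a\in\mathbb R^J:\ |a_j-a_j^e|\le\delta_e|a_j^e|\ \text{ for all }j\in J\},
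$$

*model (1) behaves as follows.*

*(i) If $e\in\mathcal H$, then $\Psi^N\equiv0$ for some $N$. The Markov chain $(y_t,\dots,y_{t-r+1})$ is uniformly ergodic, so (1) has a strictly stationary solution, unique in law. From every initial condition, $|y_t|\le C\max_{0\le j\le N}|\varepsilon_{t-j}|$ for $t>N$.*

*(ii) If $e\notin\mathcal H$, then the skeleton has an exponentially growing orbit. From every initial condition,*

$$
\liminf_{t\to\infty}\ t^{-1}\log\|X_t\|>0\quad\text{almost surely}.
$$

*In particular, (1) has no strictly stationary solution.*

**Proof.** See Appendix A.5. ∎

## 3 Exact computation with inexact coefficients

The construction passes from a stack machine to a weighted graph, then to a network, and finally to the scalar recursion (2).

### 3.1 A machine that works from every configuration

A *stack machine* has finitely many states and $d$ stacks, each an infinite sequence of symbols $\pm1$. Each state prescribes one instruction. The instruction either pushes a given symbol on a given stack and moves to a given state, or pops a given stack and moves to a state determined by the popped symbol. Some states are *report states*. A configuration *reports $e$* if its state is a report state and stack 1 begins with exactly $e$ plus signs.

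An autoregression can start anywhere, so we need a machine that does its work from every configuration. We adapt the idea of recursive restarts due to Hooper (1966).

**Lemma 2.** *There is a stack machine with a state $q_0$ such that:*

*(a) For each $e\in\mathcal H$ there is $N_e$ such that every run, from any configuration, reports $e$ within $N_e$ steps.*

*(b) A run started in $q_0$ never pops an initial stack symbol. Whenever it is in a report state, it reports an element of $\mathcal H$.*

**Proof.** See Appendix A.1. ∎

Fix this machine. As in Siegelmann and Sontag (1995), we store stacks in base four. Put $\operatorname{sgn}0=1$ and $\pi(v)=4(v-\operatorname{sgn}v)$. Any real $v$ *represents* the stack $(\operatorname{sgn}\pi^kv)_{k\ge0}$. Popping is the map $\pi$. If $|v|<4$, pushing $s$ is the map $v\mapsto s+v/4$.

Thus, given the state $q$ and the vector $\sigma$ of top symbols, one instruction acts by

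$$
v_i\mapsto\alpha_iv_i+\chi_i,\qquad(\alpha_i,\chi_i)\in\{(1,0),\ (\tfrac14,\pm1),\ (4,-4\sigma_i)\}. \tag{4}
$$

Let $\phi(v)=1+v/4$. If the stack of $v$ begins with exactly $e$ plus signs, then

$$
v\in\phi^e([-4,0)). \tag{5}
$$

### 3.2 Turning coefficient errors into a common factor

Consider a directed graph with edge weights $\omega_b$ and nonnegative values $z_k$ at its vertices. *Opening* a set $E$ of edges for one step replaces $z$ by

$$
z_i'=\Big(\sum_{b\in E,\ b:k\to i}\omega_bz_k\Big)^+ .
$$

A *schedule* is a finite sequence of such sets.

**Lemma 3.** *Let finitely many pairs $(M_1,M_2)$ of nonzero $m\times m$ matrices with nonnegative integer entries be given. There are a graph with nominal weights $\pm1$, $m$ vertices called registers, an integer $T\ge4$, and a schedule of length $T$ for each pair, with the following property.*

*For any actual weights with the nominal signs, there are positive numbers $\Gamma,\rho,\gamma_1,\dots,\gamma_m$, common to all schedules. They are rational functions of the weights and equal one at the nominal weights. If register $j$ holds $\gamma_jw_j\ge0$ for each $j$, then after the schedule register $i$ holds $\gamma_iw_i'$, where*

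$$
w'=\Gamma\,(M_1w-\rho M_2w)^+ . \tag{6}
$$

*This holds whatever the other vertices contain. The last step opens only one edge into each register. These edges have nominal weight one and distinct tails, and just before that step all other vertices hold zero.*

**Proof.** See Appendix A.2. ∎

The factor $\Gamma$ is harmless because we store ratios. To remove $\rho$, we store each number as a difference. This is the principle behind offset cancellation in analog circuits (Enz and Temes, 1996). Let

$$
w=(u,p_1,\bar p_1,\dots,p_d,\bar p_d),\qquad v_i=(p_i-\bar p_i)/u .
$$

For each $(q,\sigma)$, put $Q_i=20(\alpha_i\bar p_i+\chi_i^-u)$. Choose $(M_1,M_2)$ so that the $u$, $p_i$ and $\bar p_i$ entries of $M_1w-\rho M_2w$ are

$$
20u,\qquad 20(\alpha_ip_i+\chi_i^+u)+60u-\rho Q_i,\qquad Q_i+60u-\rho Q_i .
$$

Whenever these entries are positive, (6) gives

$$
u'=20\Gamma u,\qquad v_i'=\alpha_iv_i+\chi_i,\qquad \frac{\bar p_i'}{u'}=3+(1-\rho)\Big(\alpha_i\frac{\bar p_i}{u}+\chi_i^-\Big). \tag{7}
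$$

The update of $v$ is exact for all weights. Fix the graph of Lemma 3 for these pairs, and call its vertices and edges *data* vertices and edges.

### 3.3 The switching network

Add a *control vertex* for each machine state $q$, and one for each triple $(q,\sigma,k)$ with $1\le k<T$. Let $V\ge0$ be the vector of all values and $z$ its data part. Write $|\cdot|$ for the $\ell^1$ norm.

There is a *mode* $\mu=(q,\sigma,k)$ for each $0\le k<T$. Its *own* control vertex is $q$ if $k=0$, and $(q,\sigma,k)$ otherwise. Its *next* control vertex is $(q,\sigma,k+1)$, or the next machine state if $k=T-1$. The mode opens step $k$ of the schedule for $(q,\sigma)$. It also opens *control edges* of weight one from every data vertex to its next control vertex.

Each mode has a cone $K_\mu$. On $K_\mu$ all other control coordinates vanish, and $|z|\le C_0V_{\rm own}$, where $C_0$ is four times the number of data edges.

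Modes with $k=0$ are *reading modes*. Their cones also require that all data coordinates outside the registers vanish, and that the register contents $(\hat u,\hat p_i,\hat{\bar p}_i)$ satisfy

$$
V_q\le2|z|,\qquad 2\hat u\le\hat{\bar p}_i\le4\hat u,\qquad \tfrac12\hat u\le\sigma_i(\hat p_i-\hat{\bar p}_i)\le\tfrac32\hat u. \tag{8}
$$

The index $e$ enters as follows. If $q$ is a report state and $\sigma_1=1$, split the reading mode into two modes that open the same edges. In them, replace the range $[\frac12,\frac32]$ for $(\hat p_1-\hat{\bar p}_1)/\hat u$ by

$$
[\tfrac12,\ \phi^e(-5)]\qquad\text{and}\qquad[\phi^e(\tfrac12),\ \tfrac32] \tag{9}
$$

respectively. By (5), this excludes reports of $e$.

Let $g_\mu(V)$ be the sum of the positive parts of the violations of the linear constraints defining $K_\mu$. Then $K_\mu=\{g_\mu=0\}$, distinct cones meet only at the origin, and

$$
g_\mu(V)\ge|V|\quad\text{whenever the own control coordinate of $\mu$ vanishes}. \tag{10}
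$$

For an edge $b$, let $g_b$ be the minimum of $g_\mu$ over the modes that open $b$. Put $\theta_b=1$ for control edges and $\theta_b=3$ for data edges. For a small $\kappa>0$, define

$$
F(V)_i=\Big(\sum_{b:k\to i}\omega_b\Big[V_k-\frac2\kappa\big(g_b(V)-\theta_b\kappa|V|\big)^+\Big]^+\Big)^+ . \tag{11}
$$

Since $\min(x,x')=(x-(x-x')^+)^+$ for $x,x'\ge0$, formula (11) describes a feedforward network. Each unit takes the positive part of a linear combination of earlier units, with no intercept. Insert pass-through units so that connections join consecutive layers only and there are at least 20 layers.

At the end, append to each coordinate the two-layer stage

$$
x\mapsto\big((x)^++(-2x)^+\big)^+ . \tag{12}
$$

It is the identity on $\mathbb R_+$, but it outputs zero when its connections are reversed. The set of connections of the network does not depend on $e$ or $\kappa$.

A *$\delta$-perturbation* multiplies each connection weight by its own constant in $[1-\delta,1+\delta]$. From now on, $F$ is the map computed by the perturbed network. An edge whose inner term $(g_b-\theta_b\kappa|V|)^+$ is zero then transmits with a fixed *effective weight*, the product of the weights along its path. We apply Lemma 3 with these weights, which defines $w$, $u$ and $v$ from the registers.

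Call $V$ *clean* if it vanishes outside the registers and one control vertex $q$. For $0\le\eta\le0.4$, let $\mathcal G_n(\eta)$ be the set of clean $V$ with $u>0$ such that:

- $\bar p_i/u\in[2.5,3.5]$ for all $i$, and $V_q/|z|\in[\frac12,2]$;
- $(q,v)$ is reached by $n$ instructions (4) from some $(q_0,v^0)$ with $\max_i|v_i^0-1|\le\eta$.

**Lemma 4.** *From $e$ one can compute positive rationals $\kappa$ and $\delta\le1/10$ such that every $\delta$-perturbation has the following properties.*

*(a) Suppose $F^{n+2}V\ne0$ with $n\ge T$. There is $k_0<T$ such that the states $F^kV$, for $k\le n$ with $k\equiv k_0\pmod T$, represent consecutive configurations of the machine. None of these configurations reports $e$. At these states $u/C\le|F^kV|\le Cu$, and $u$ grows by a factor of at least 16 from one to the next.*

*(b) If $F^2V\ne0$ and $FV$ is positive at a control vertex $q$, then $FV$ is clean.*

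*(c) If $e\notin\mathcal H$, then $F^T$ maps $\mathcal G_n(\eta)$ into $\mathcal G_{n+1}(\eta)$ and multiplies $u$ by at least 16. The image has $\bar p_i/u\in[2.9,3.1]$ and $V_q/|z|\in[0.9,1.1]$. Moreover, $|FV|\ge u/C$ on $\mathcal G_n(\eta)$.*

*The constant $C$ does not depend on $V$, $n$ or $\eta$.*

**Proof.** See Appendix A.3. ∎

### 3.4 From the network to a scalar autoregression

Stelzer et al. (2021) fold a network into a single unit with delayed feedback, using weights that vary over time. Our slopes are constant, so the recursion has to synchronize itself.

Identify the output layer with the input layer. The units $i=1,\dots,\nu$ then lie in layers $\ell(i)\in\{0,\dots,D-1\}$, arranged in a cycle, with $D\ge20$. Put

$$
c=1000\cdot4^\nu,\qquad P=cD,\qquad r=19c/2,\qquad S=\{nP+c\,\ell(i)+4^i:\ n\in\mathbb Z,\ i\le\nu\}.
$$

In round $n$, unit $i$ is evaluated at time $nP+c\,\ell(i)+4^i$.

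Call a lag in $\{1,\dots,r\}$ *free* if it belongs to $S-S$, and *blocked* otherwise. A free lag has a unique form $ck+4^{i'}-4^i$, with $0\le k\le9$, $i\ne i'$ and $\ell(i')-\ell(i)\equiv k\pmod D$.

Let $W$ be one plus twice the sum of the positive nominal connection weights. Define $a^e$ as follows:

- The lag $c+4^{i'}-4^i$ of a connection $i\to i'$ receives the weight of that connection.
- Every blocked lag receives $-2W^7$.

These lags form $J$, which does not depend on $e$. Take $\delta_e=\delta$ from Lemma 4. Every $a\in\mathcal B_e$ then defines a $\delta$-perturbation $F$ of the network.

Given $V$, run the network from input $V$ in round 0. Write the values of its units at their times, and write zero at all other times. Let $\Lambda(V)$ be the window of length $r$ ending at time $P+c/2$. The map $\Lambda$ is Lipschitz and homogeneous, and $FV$ is a subvector of $\Lambda(V)$.

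**Lemma 5.** *For every $a\in\mathcal B_e$:*

*(a) $\Psi^P\Lambda(V)=\Lambda(FV)$ for all $V$.*

*(b) For every $X\in\mathbb R_+^r$ there are $t\le3P$ and $V$, possibly zero, with $\Psi^tX=\Lambda(V)$.*

*(c) For each $k\ge2$ there is $C$ with the following property. If $\|X-\Lambda(V)\|<|F^kV|/C$, then $\Psi^{2P}X=\Lambda(V')$ for some $V'$ with $|V'-F^2V|\le C\|X-\Lambda(V)\|$.*

**Proof.** See Appendix A.4. ∎

## 4 Consequences for stability conditions

Fix the lag set $J$ of Theorem 1 and an innovation law satisfying Assumption A. Let $\mathcal S\subset\mathbb R^J$ be the set of slope vectors for which (1) has a strictly stationary solution.

**Corollary 6.**

*(a) No algorithm, given a rational box with nonempty interior that lies either inside $\mathcal S$ or outside $\mathcal S$, decides which is the case.*

*(b) No algorithm that reads the binary expansion of $a$ halts and correctly decides whether $a\in\mathcal S$ for Lebesgue almost every $a\in\mathbb R^J$.*

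*(c) Take any computable list of conditions on $a$, each semialgebraic with rational coefficients and each necessary for stationarity. For infinitely many $e$, every $a\in\mathcal B_e$ satisfies all the conditions and gives an almost surely explosive process.*

*(d) The standard normal measure of the set of $a\in\mathbb R^J$ with an exponentially stable skeleton is not a computable real number.*

**Proof.** See Appendix A.6. ∎

By part (a), no algorithm can approximate the fraction of a given box that is stationary with error below one half. Conditions on the roots of lag polynomials are semialgebraic, so part (c) applies to necessary conditions of the kind sought by Hecq and Sun (2021), even to an infinite computable list of them. Part (d) concerns Bayesian work that restricts a prior to the stable region: in this model, the normalizing constant of the restricted normal prior cannot be computed to arbitrary accuracy.

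These results are consistent with the principle that robustness often makes verification decidable (Asarin and Bouajjani, 2001). That principle concerns perturbations that may change at every step. A coefficient error is the same at every step, and Lemma 3 uses this fact. The innovations do change, but they become negligible relative to an exploding state.

## 5 Conclusions

For one asymmetric slope CAViaR model with a fixed lag set and i.i.d. innovations satisfying Assumption A, no algorithm separates uniform ergodicity from explosion. This remains so when the answer is constant on a given box of slope vectors. Numerical criteria can certify stationarity in many cases, but none can classify almost every slope vector of this model.

We do not know whether the boxes can be made open in all of $\mathbb R^r$, with the zero restrictions also relaxed. The proof also does not cover the symmetric absolute value model, because it relies on the positive part being exactly zero on a half-line.

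## Appendix A: Proofs

### A.1 Proof of Lemma 2

Stack machines simulate Turing machines. Hence there is an enumerating machine $\mathcal E$ with the following behaviour from its start state. It never pops a symbol it has not pushed. Whenever it is in its report state, it reports an element of $\mathcal H$. It reports every element of $\mathcal H$.

Add three stacks $A,B,H$ and keep the state of $\mathcal E$ in the finite control. Define the procedure $\mathrm{Run}(A,B)$ as follows.

1. Save the state of $\mathcal E$ on $H$, reset it to the start state, and push $-$ on $B$.
2. While the top of $A$ is $+$: pop $A$; call $\mathrm{Run}(B,A)$; push $+$ on $B$; make one step of $\mathcal E$ and record it on $H$.
3. While the top of $B$ is $+$: pop $B$; pop a record from $H$ and undo that step; call $\mathrm{Run}(B,A)$; push $+$ on $A$.
4. Pop $B$, restore the state of $\mathcal E$ from $H$, and return.

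The procedure $\mathrm{Main}(A,B)$ repeats forever: push $+$ on $B$ and call $\mathrm{Run}(B,A)$. The state $q_0$ pushes $-$ on $B$ and enters Main. The report states are those at the head of line 2 in which $\mathcal E$ is in its report state.

A bit in the finite control records the roles of $A$ and $B$, and it flips at every call and return. Return addresses (line 2, line 3 or Main) are kept on $H$. Records and addresses are binary words of fixed length, and invalid words are read as a default value. The machine is thus defined on every configuration. An operation that is in progress at the start finishes in boundedly many steps.

The *budget* of a call is the number of consecutive plus signs on top of its first argument. It may be infinite.

A call with finite budget $n$ returns with all stacks and the state of $\mathcal E$ restored. This follows by induction on $n$: its inner calls have budgets $0,\dots,n-1$ in line 2 and $n-1,\dots,0$ in line 3, and line 3 undoes line 2. The inner calls of line 2 always have finite budgets, so any call with budget at least $n$ performs the first $n$ steps of $\mathcal E$. Applied to the calls made by Main, these facts prove (b).

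For (a), we show that the budgets of the calls started during a run have no finite bound. Suppose they are all below $n$. Then each of these calls has no net effect, and we may skip it.

The remaining run never enters Main, where budgets increase without bound. It leaves line 2, where budgets increase by one on each pass. It leaves line 3, where they decrease by one. So it executes infinitely many returns.

Let $m_k$ be the number of plus signs on top of the first argument of the returning procedure at the $k$th return. This stack is the caller's $B$. Whether the caller resumes in line 2 or line 3, it moves these signs and at least one more onto its own $A$ before returning. Hence $m_{k+1}\ge m_k+1$. If $m_k\ge1$, the caller also makes a call in line 3 with budget at least $m_k-1$. Thus $m_k\le n$ for all $k$, a contradiction.

Every run therefore reports every $e\in\mathcal H$. The configurations whose run reports $e$ within $n$ steps form an open subset of the compact configuration space. These sets increase to the whole space, which gives $N_e$. ∎

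### A.2 Proof of Lemma 3

Split each pair of matrices into *tasks*: $(M_1)_{ij}$ positive tasks and $(M_2)_{ij}$ negative tasks from $j$ to $i$. Let $N\ge2$ bound the number of tasks of each pair, and give the tasks of a pair distinct numbers in $\mathbb Z/N\mathbb Z$.

The graph consists of directed loops that share one vertex, the *hub*. The loops

$$
\mathsf R_1,\dots,\mathsf R_m,\quad \mathsf C_1,\dots,\mathsf C_N,\quad \mathsf Y,\ \mathsf Z,\ \mathsf O
$$

have distinct positive powers of 3 as lengths, with $\mathsf O$ the longest. Let $T$ be the sum of these lengths. Let $G(\cdot)$ be the product of the actual weights around a loop, and let $\Gamma$ be the product of $G$ over the loops just listed.

One more loop, $\bar{\mathsf Y}$, has the length of $\mathsf Y$. Its last edge has nominal weight $-1$. All other nominal weights are $1$. Put $\rho=-G(\bar{\mathsf Y})/G(\mathsf Y)$.

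Register $j$ is the vertex of $\mathsf O$ whose distance to the hub is the length of $\mathsf R_j$. Let $\gamma_j$ be $G(\mathsf R_j)$ divided by the product of the weights from register $j$ to the hub.

At each step, the schedule opens exactly the edges used at that step by the following routes.

- The content of register $j$ moves to the hub. It arrives with value $G(\mathsf R_j)w_j$, at the time it would take to traverse $\mathsf R_j$. We count it as having traversed $\mathsf R_j$.
- From there, task $k$ from $j$ to $i$ traverses $\mathsf C_k$. It next traverses $\mathsf Y$ if it is positive and $\mathsf Z$ if it is negative. It then traverses all $\mathsf R_l$ with $l\ne j$, then $\mathsf R_i$, and finally $\mathsf C_{k+1},\dots,\mathsf C_{k-1}$ in cyclic order.
- The positive tasks to $i$ now arrive together, and their sum traverses $\mathsf Z$. The negative tasks to $i$ also arrive together, and their sum traverses $\bar{\mathsf Y}$.
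- These two sums reach the hub at the same time. The resulting value follows $\mathsf O$ and reaches register $i$ at time $T$.

No route uses a loop more than twice. By uniqueness of base-three expansions, the time of a hub visit determines the multiset of loops traversed so far, with $\bar{\mathsf Y}$ identified with $\mathsf Y$. At an intermediate visit of task $k$, the $\mathsf C$-loops traversed form a proper nonempty cyclic interval starting at $k$. So routes meet at the hub only as described. Passages through one loop that end at different times occupy different vertices. Values not on a route are discarded.

Every task to $i$ has traversed $\mathsf R_i$ twice, and every other $\mathsf R$-loop and every $\mathsf C$-loop once. The final hub value for $i$ is therefore

$$
\frac{\Gamma\,G(\mathsf R_i)}{G(\mathsf O)}\,(M_1w-\rho M_2w)_i^+ .
$$

The path from the hub to register $i$ multiplies this by $G(\mathsf O)\gamma_i/G(\mathsf R_i)$, which gives (6). That path has at least two edges, which gives the last assertion. ∎

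### A.3 Proof of Lemma 4

We choose $\kappa$ small and then $\delta$ small. Each requirement below is a first-order statement about finitely many piecewise rational functions with rational data. It can be checked by the decision procedure of Tarski (1951), so suitable values can be found by search.

**Gates.** Distinct cones meet only at the origin. By compactness we can take $\kappa\le1/6$ with

$$
g_\mu(V)+g_{\mu'}(V)\ge6\kappa|V|\qquad(\mu\ne\mu'). \tag{13}
$$

A $\delta$-perturbation changes the input of each unit by at most a constant times $\delta|V|$. In what follows, $g_\mu$ and $g_b$ are the nominal functions. For small $\delta$, formula (11) gives two exact statements:

- If $g_b(V)\le(\theta_b-1)\kappa|V|$, edge $b$ transmits with its effective weight.
- If $g_b(V)\ge(\theta_b+1)\kappa|V|$, edge $b$ transmits zero.

Say that $V\ne0$ *has mode $\mu$* if $g_\mu(V)\le2\kappa|V|$. By (13) this mode is unique. The data edges of $\mu$ are then exactly open, and all edges that $\mu$ does not open are closed. If $V\in K_\mu$, the control edges of $\mu$ are exactly open as well.

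If $V$ has no mode, all control coordinates of $FV$ vanish. By (10), every edge is closed at the next step, so $F^2V=0$.

**Part (b).** The state $V$ has a mode, and its next control vertex is $q$. This mode performs the last step of a schedule, so $FV$ is clean.

**Part (a).** Each of $V,\dots,F^nV$ has a mode. After a step in mode $\mu$, only the next control coordinate of $\mu$ can be nonzero. By (10), that vertex is the own control vertex of the following mode. Hence a reading mode occurs at some time $k_0<T$. Complete schedules follow, with a reading mode every $T$ steps.

On a reading cone, $|V|$ is bounded by a constant times $\hat u$. As $\kappa\to0$, the unit vectors having mode $\mu$ approach $K_\mu$ uniformly, by compactness. As $\delta\to0$, the numbers $\Gamma,\rho,\gamma_j$ tend to one. We can therefore arrange that in any reading mode $u$ is comparable to $|V|$, and that $v_i$ and $\bar p_i/u$ are within $4^{-e}/20$ of their ranges in (8) and (9). In particular,

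$$
0.4\le\sigma_iv_i\le1.6,\qquad \bar p_i/u\le5 .
$$

So $\sigma$ is the true vector of top symbols, and (4) performs the machine's instruction. The interval in (5) is at distance at least $4^{-e}/2$ from the ranges (9). The configuration therefore does not report $e$.

Require also that $\Gamma\ge0.8$ and $|1-\rho|\le1/240$. The last expression in (7) then lies in $[2.9,3.1]$, while $|\alpha_iv_i+\chi_i|\le2.4$. All entries of $M_1w-\rho M_2w$ are thus positive, and (7) applies. This proves (a).

**Part (c).** Let $V\in\mathcal G_n(\eta)$. By Lemma 2(b), each $v_i$ is obtained from $v_i^0$ by at most $n$ pushes, so $0.6\le|v_i|\le1.4$.

Suppose $q$ is a report state. It reports some $e'\in\mathcal H$, and $e'\ne e$. Write $v_1=\phi^e(\tilde v)$. If $e'>e$, then $\tilde v\ge0.6$. If $e'<e$, then $\tilde v\le\phi^{-1}(-0.6)=-6.4$.

Thus $v_i$ and $\bar p_i/u$ lie in the ranges of a reading mode with a margin of at least $4^{-e}/10$. For small $\delta$ the ratios of the register contents lie in these ranges too, and $V$ belongs to a reading cone.

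Take $\delta$ so small that all effective weights are within 5% of nominal. A step from a point of a cone gives the next control vertex a value of at least $|z|/2$, and multiplies $|z|$ by at most $C_0/2$. So the orbit stays in the cones throughout the schedule, and $|FV|\ge u/C$. The last assertion of Lemma 3 gives $V_q/|z|\in[0.9,1.1]$ at the end. The remaining claims follow from (7), as in part (a). ∎

### A.4 Proof of Lemma 5

Call $4^i$ the *offset* of unit $i$. We use the following fact repeatedly: two sums of at most three offsets that are congruent modulo $c$ have the same terms.

A *frame* is a set $h+S$ (forward) or $h-S$ (reversed), with $h\in\mathbb Z$. Each point of a frame is labelled by a unit. Two distinct points of a frame at distance at most $r$ differ by a free lag.

**Step 1. If $s$ is outside a frame and three points of the frame lie in $[s-r,s-1]$, one of them is at a blocked lag from $s$.**

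Take a forward frame. The three points have distinct labels $l_1,l_2,l_3$. Suppose all three lags are free, with unit pairs $(i_k,i_k')$. Reducing modulo $c$ shows that the three formal sums of units $l_k+i_k'-i_k$ coincide.

If $i_k=l_k$ for some $k$, then $s$ is in the frame. Otherwise the common formal sum has a positive coefficient on each of $l_1,l_2,l_3$. This is impossible, since it has only two positive terms. For a reversed frame, apply the same argument to the negative terms of $-l_k+i_k'-i_k$.

**Step 2. Ancestors lie in a frame.**

Let $(x_t)$ solve (2) for $t\ge1$, and let $x_t>0$. The *parent* $t_1$ of $t$ is a time $t-j$ that maximizes $x_{t-j}$ among lags with $a_j>0$, with ties broken by the smallest lag. Define $t_2,t_3,\dots$ by iteration, and put $t_0=t$.

Each gap $t_{k-1}-t_k$ lies in $[0.999c,1.001c]$, so $t_0,\dots,t_7$ are positive times when $t\ge8c$. The positive slopes sum to at most $W$, and the blocked slopes are below $-W^7$. Hence

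$$
x_{t_k}\le Wx_{t_{k+1}},\qquad\text{and}\qquad x_{t_1}>W^6x_s\ \text{ whenever } t-s\text{ is blocked}. \tag{14}
$$

It follows that sums of two or three consecutive gaps are free lags.

The $k$th gap is the lag of a connection $i_k\to i_k'$. Since the sum of gaps $k$ and $k+1$ is free, an offset must cancel. Thus either $i_{k+1}'=i_k$ (a forward junction) or $i_{k+1}=i_k'$ (a reversed junction). The layer structure excludes both holding at once.

Two adjacent junctions have the same type. Otherwise, the sum of the three gaps would have two positive and two negative offsets left, with the positive ones in different layers from the negative ones. Such a sum is not a free lag.

So $t_0,\dots,t_7$ lie in one frame. It is the only frame containing $t_0,t_1,t_2$: the two gaps determine their connections, the junction determines the orientation, and the label of $t_0$ then determines $h$ modulo $P$. Call it the frame of $t$.

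**Step 3. All times $t\ge8c$ with $x_t>0$ have the same frame.**

Let $s$ and $t$ be two such times with $|s-t|\le2c$. By symmetry, assume $x_{t_3}\ge x_{s_3}$. Suppose $s_k$ is outside the frame of $t$ for some $k\le2$.

The times $t_5,t_6,t_7$ lie in $[s_k-r,s_k-1]$. By Step 1, $s_k-t_l$ is blocked for some $l\in\{5,6,7\}$. Then (14) gives

$$
x_{s_{k+1}}>W^6x_{t_l}\ge W^2x_{t_3}\ge W^2x_{s_3}\ge x_{s_{k+1}},
$$

a contradiction. So $s_0,s_1,s_2$ lie in the frame of $t$, and the two frames agree. Consecutive times with $x_t>0$ are less than $2c$ apart, because each has a parent. The claim follows.

**Part (b).** If $x_t=0$ for all $t\ge8c$, take $V=0$. Otherwise, for $t\ge18c$, every nonzero lagged value in (2) lies in the common frame. At points of that frame, only the lags of connections contribute.

If the frame is forward, (2) evaluates the network. Let $V$ be the first complete input layer after time $18c$. One round later, and by time $3P$, the state is $\Lambda(V)$.

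If the frame is reversed, (2) evaluates the network with all connections reversed. The reversed stage (12) maps $x\ge0$ to at most $\big((1+\delta)^2-2(1-\delta)^2\big)^+x=0$. A whole layer vanishes, and so do all later values. The state is zero by time $3P$.

**Part (a).** Consider the sequence used to define $\Lambda(V)$, at a time $t>P+c/2$. If $t\in S$, it satisfies (2) by the choice of slopes.

If $t\notin S$, we must show that the right side of (2) is zero. This is clear if no positive slope meets a positive value. Otherwise, define $t_1$ as in Step 2. It lies in $S$ and has a parent $t_2$ and a grandparent $t_3$ in $S$. The values at these three times are at least $x_{t_1}/W^2$, and by Step 1 one of them is at a blocked lag from $t$. The sum in (2) is at most $(W-W^5)x_{t_1}\le0$, as required.

**Part (c).** In the orbit of $\Lambda(V)$, the vector $F^kV$ is written after time $19c$. Its largest entry, together with that entry's parent and grandparent, exceeds a constant multiple of $|F^kV|$. If $C$ is large, the Lipschitz property makes the orbit of $X$ positive at these three times too.

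By Steps 2 and 3, the two orbits have the same frame. As in part (b), $\Psi^{2P}X=\Lambda(V')$, where $V'$ is the input layer contained in $\Psi^PX$. The corresponding subvector of $\Psi^P\Lambda(V)$ is $F^2V$, which gives the bound. ∎

### A.5 Proof of Theorem 1

Fix $a\in\mathcal B_e$. Constants may depend on $a$ and $e$.

**Part (i).** Let $e\in\mathcal H$ and $n=(N_e+2)T+2$. Lemmas 2(a) and 4(a) give $F^n\equiv0$. By Lemma 5(a) and (b), $\Psi^N\equiv0$ with $N=(n+3)P$. Inequality (3) now bounds $\|X_{t+N}\|$ by $C_N\max_{1\le j\le N}|\varepsilon_{t+j}|$, which gives the bound on $|y_t|$.

From any initial state, $\|X_N\|\le C_N$ with probability at least $\mathbb P(|\varepsilon_1|\le1)^N$. On this event, the next $r$ observations have a conditional joint density bounded below on $[-1,0]^r$ by a positive constant. This is Doeblin's condition, and uniform ergodicity follows (Meyn and Tweedie, 2009, Theorem 16.0.2).

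**Part (ii).** Let $e\notin\mathcal H$. Lemmas 4(c) and 5(a) give an exponentially growing skeleton orbit. Put $L_0=TP$, and let $\mathcal X$ be the event that $\liminf t^{-1}\log\|X_t\|>0$.

We use two consequences of Assumption A. First, for every $L>0$, the event that $|\varepsilon_t|\le2^{t/L}$ for all $t\ge1$ has positive probability. Second, $\log(1+|\varepsilon_t|)=o(t)$ almost surely. By (3), exponential growth of $\|X_t\|$ along an arithmetic progression therefore implies $\mathcal X$, up to a null set.

*Step 1. The probability of $\mathcal X$ is bounded away from zero on every bounded set of initial states.*

Choose $V_0\in\mathcal G_0(0)$ with $u=R$, where $R$ is large. Suppose that $\|X_0-\Lambda(V_0)\|\le1$ and that $|\varepsilon_t|\le2^{t/L_0}$ for all $t\ge1$. With $C_*=\max(1,C_{L_0})$, we construct $V_n\in\mathcal G_n(\eta_n)$ such that

$$
\|X_{nL_0}-\Lambda(V_n)\|\le C_*2^n,\qquad u(V_n)\ge12^nR,\qquad\eta_n=0.4\big(1-(2/3)^n\big). \tag{15}
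$$

Assume (15) holds at $n$. The constants below do not depend on $n$ or $R$. By Lemma 4(c), both $|F^TV_n|$ and $|F^{T+1}V_n|$ are at least $u(V_n)/C$. For large $R$, Lemma 5(c) applies with $k=T$ and yields a vector $V'$. Put $V_{n+1}=F^{T-2}V'$. Then

$$
\Psi^{L_0}X_{nL_0}=\Lambda(V_{n+1}),\qquad|V_{n+1}-F^TV_n|\le C2^n .
$$

In particular, $FV_{n+1}\ne0$, and $V_{n+1}$ is positive at the control vertex of $F^TV_n$. Lemma 4(b), applied to $F^{T-3}V'$, shows that $V_{n+1}$ is clean.

The ratios $v_i$, $\bar p_i/u$ and $V_q/|z|$ of $V_{n+1}$ differ from those of $F^TV_n$ by at most $C6^{-n}/R$. The last two stay in their required ranges, by the margins in Lemma 4(c).

Each $v_i$ is an affine function of $v_i^0$ with slope at least $4^{-n-1}$, and this function does not depend on $v^0$, by Lemma 2(b). So the change in $v_i$ amounts to a change in $v_i^0$ of at most $C(2/3)^n/R$. For large $R$ this is at most $\eta_{n+1}-\eta_n$, and $V_{n+1}\in\mathcal G_{n+1}(\eta_{n+1})$.

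Also, $u(V_{n+1})\ge16u(V_n)-C2^n\ge12^{n+1}R$. Finally, (3) gives the first bound in (15) at $n+1$.

Since $\|\Lambda(V_n)\|\ge u(V_n)/C$, (15) implies exponential growth along the multiples of $L_0$. From any bounded set of states, the probability of coming within distance one of $\Lambda(V_0)$ in $r$ steps is bounded below, because the density is positive and continuous. This proves Step 1.

*Step 2. Skeleton orbits that survive must grow.*

Put $N_1=3P+L_0$. By Lemmas 4(a) and 5, an orbit $\Psi^tX$ that survives long enough equals $\Lambda(V)$ at some time $t_0\le N_1$, with $V$ in a reading mode. Let $u_k$ be the value of $u$ at $F^{kT}V$.

Let $t\in[t_0+kL_0,\ t_0+(k+1)L_0]$, and suppose the orbit is nonzero at time $t+3L_0$. The Lipschitz property gives $\|\Psi^tX\|\le Cu_k$. It also gives $u_k\le u_{k+2}\le C\|\Psi^tX\|$, because $F^{(k+2)T}V$ is a subvector of a state at most $2L_0$ steps later.

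Since $u_{k+1}\ge16u_k$, there is a multiple $L$ of $L_0$ such that, with $N_2=N_1+L+3L_0$ and $Z(X)=\|\Psi^{N_1}X\|$,

$$
\Psi^{N_2}X\ne0\quad\Longrightarrow\quad Z(\Psi^LX)\ge3Z(X). \tag{16}
$$

*Step 3. The event $\mathcal X$ has probability one.*

By (3) and Step 1, the probability of $\mathcal X$ is bounded away from zero on each set of initial states $\{X:\|\Psi^{N_2}X\|\le R'\}$. By Lévy's zero–one law, the conditional probability of $\mathcal X$ given the past tends to zero almost surely on $\mathcal X^c$. So, almost surely on $\mathcal X^c$, we have $\|\Psi^{N_2}X_t\|\to\infty$, and hence $Z(X_t)\to\infty$.

On this event, (3) and (16) give, for all large $t$,

$$
Z(X_{t+L})\ge3Z(X_t)-C\max_{1\le j\le L}|\varepsilon_{t+j}| .
$$

By the ergodic theorem, almost surely there are infinitely many $t$ with $|\varepsilon_{t+j}|\le2^{j/L}$ for all $j\ge1$. Take such a $t$ so large that the displayed inequality holds from $t$ on and $Z(X_t)\ge2C$. Induction gives $Z(X_{t+kL})\ge2^kZ(X_t)$ for all $k$. Since $Z$ is bounded by a multiple of the norm, $\mathcal X$ occurs. Therefore $\mathbb P(\mathcal X^c)=0$.

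A strictly stationary solution would be this Markov chain with a random initial state. It would diverge almost surely, which is impossible. ∎

### A.6 Proof of Corollary 6

(a) Applied to $\mathcal B_e$, such an algorithm would decide $\mathcal H$.

(b) A halting computation reads finitely many digits, so it returns the same answer throughout a dyadic cube, apart from the cube's boundary. Given $e$, search through all dyadic cubes inside $\mathcal B_e$ and all running times until such a computation is found. The search ends because the algorithm halts almost everywhere. The answer found is correct on a set of positive measure in $\mathcal B_e$, so it decides whether $e\in\mathcal H$.

(c) Consider the set of $e$ for which some point of $\mathcal B_e$ violates some listed condition. It is computably enumerable by Tarski's procedure, and it is disjoint from $\mathcal H$ by Theorem 1(i). If it contained all but finitely many $e\notin\mathcal H$, then $\mathcal H$ would be decidable. Theorem 1(ii) applies to the infinitely many $e\notin\mathcal H$ that it omits.

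(d) By homogeneity, the set in question is

$$
\mathcal S_0=\bigcup_n\Big\{a:\ \max_{X\ge0,\ \|X\|\le1}\|\Psi^nX\|<1\Big\}.
$$

Each member of the union is open and semialgebraic, so one can list rational cubes whose union is $\mathcal S_0$. The normal measures of $\mathcal S_0\cap\mathcal B_e$ and $\mathcal S_0\setminus\mathcal B_e$ can therefore be approximated from below. If their sum were computable, the first could be computed to any accuracy. By Theorem 1 it equals the measure of $\mathcal B_e$ when $e\in\mathcal H$, and zero otherwise. The measure of $\mathcal B_e$ is positive and computable, so this would decide $\mathcal H$. ∎
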